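# Learning Ising models from occasional snapshots of the Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model on $p$ nodes can be learned from $O(\log p)$ independent samples, or by watching its Glauber dynamics for time $O(\log p)$. We study the situation in between, where a single trajectory that need not have mixed is seen only occasionally. The answer depends on how the observation times are chosen.

If the times are slightly random, then $O(\log p)$ snapshots determine the graph in polynomial time, *however far apart they are*, and even if their order is lost. This holds at every temperature and from every starting state. It covers all bounded-degree graphs when the couplings take boundedly many values, and arbitrary couplings when the graph has subexponential growth.

If the times are equally spaced, the logarithmic bounds known at the two extremes break down. For every spacing we construct two models of bounded width, one with an edge of constant strength that the other lacks, which cannot be told apart from $p^{\Omega(1)}$ snapshots.

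## I. Introduction

A social network is surveyed from time to time, and a magnet or a population of neurons is imaged frame by frame. Between two observations each variable may change many times, yet the system as a whole may remain far from equilibrium.

Bresler, Gamarnik and Shah [1] pointed out that independent samples from a low-temperature model are hard for any process to produce, and proposed learning from the Glauber dynamics instead. Their algorithm sees every update. They closed by asking what happens when the dynamics is observed only intermittently. This paper addresses that question.

### A. Complexity of learning from snapshots

Both extremes are well understood. With independent samples, $O(\log p)$ suffice for efficient learning under bounded degree [2], and more generally under bounded width [3]. With a fully observed trajectory, time $O(\log p)$ suffices under bounded degree [1] and under bounded width [4]. For bounded degree it is enough to see the flips [5].

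Neither method extends to widely spaced snapshots. Trajectory methods examine short windows in which few neighbors move. Equilibrium methods need each spin to have the correct conditional law given the others. Decrease of free energy [6], [7] gives the correct conditional law at a typical node, but guarantees it at every node only after time of order $p$. The obstacle is not only technical, since on infinite trees the dynamics can have stationary laws that are not Gibbs measures [8]. Learning is possible from samples that satisfy approximate detailed balance [9], but Gaitonde, Moitra and Mossel [5] note the difficulty of extracting such samples from a trajectory.

### B. Main results

Theorem 1 recovers the graph exactly from $O(\log p)$ snapshots taken at randomized times. Neither the sample size nor the algorithm depends on the gaps. One guarantee therefore covers the whole range from one snapshot per sweep to independent samples. The order $\log p$ is optimal already for independent samples [10].

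The proof makes no use of local equilibrium. The gradient of the symmetric pseudolikelihood is the time derivative of the pair correlations, so it is small at a random time. This fact alone also forces the pseudolikelihood to be curved. A convex program then gets most pairs right, and repeating it halves the number of mistakes each time.

Theorem 2 shows that equally spaced snapshots can be far less informative than either extreme. In the bounded-width class of [3], [4], polynomially many are needed to detect an edge of constant strength, regardless of computation. The construction builds a clock out of Ising spins and uses it to hide an edge at the moments of observation. Proposition 1 complements this: in the same class, $O(p)$ equally spaced snapshots always suffice, and so do $O(\log p)$ snapshots at Poisson times of the same rate.

### C. Other related work

Learning from complete trajectories has also been studied in [11], for higher-order fields in [12], and for Gaussian models in [13], [14].

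Several of our ingredients are classical. Pseudolikelihood is due to Besag [15], and Baddeley [16] derived its estimating equations at equilibrium from the generator of the Gibbs sampler. Our iteration follows Zhang's multi-stage convex relaxation [17], and Lemma 5 uses exponential weights in the manner of Combes and Thomas [18]. The lower bound uses the accessibility argument of control theory [19] and fluid limits [20]. That random sampling prevents aliasing goes back to Shapiro and Silverman [21].

### D. Outline

Section II defines the model and the observation schedules. Section III gives the algorithm and its analysis. Section IV proves the lower bound and the complementary upper bounds.

## II. Problem statement

### A. Ising model

Let $\theta$ be a symmetric $p\times p$ matrix with zero diagonal and rows $\theta_i$. It defines the distribution
$$\pi(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^p .$$
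Its *width* is $\max_i\|\theta_i\|_1$, and $\lambda$ always denotes a bound on the width. Its edge set $E$ consists of the pairs with $\theta_{ij}\ne0$. Norms and inner products of such matrices are taken entrywise, over unordered pairs.

We call $\theta$ *sparse* if the graph has maximum degree at most $d$ and $\alpha\le|\theta_{ij}|\le\beta$ on edges. In that case we set $\lambda=\beta d$.

### B. The Glauber dynamics

Each node is updated at rate one. When node $i$ is updated in configuration $x$, its new value has mean $\tanh(\theta_i\cdot x)$. With $\partial_if=\frac12(f|_{x_i=+1}-f|_{x_i=-1})$, the generator is
$$L=\sum_iL_i,\qquad L_i=(\tanh(\theta_i\cdot x)-x_i)\,\partial_i .$$
Every spin flips at rate at least $q=\frac12e^{-2\lambda}$. We write $\sigma^t$ for the configuration at time $t$. The initial configuration is arbitrary.

### C. Learning from snapshots

The data are $x^m=\sigma^{t_m}$ for $1\le m\le n$, where $0=t_0<t_1<\cdots$. We consider two kinds of schedule.

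- In the *periodic* schedule, $t_m=mh$.
- In a *random* schedule, $t_m-t_{m-1}=g_m+hZ_m$. Here the $g_m\ge0$ and $h\ge1$ are arbitrary numbers, and the $Z_m$ are independent standard exponentials, independent of the dynamics.

Taking $g_m=0$ gives Poisson sampling. Taking $h=1$ gives any prescribed gaps with one unit of jitter. We write $\nu(f)=\frac1n\sum_mf(x^m)$.

## III. Structure learning algorithm

### A. An identity that survives out of equilibrium

For symmetric $\phi$ with zero diagonal, let
$$\ell(\phi)=\sum_i\nu\big(\log\cosh(\phi_i\cdot x)-x_i\,\phi_i\cdot x\big).$$
The parameter $\phi_{ij}$ occurs in two of the summands. Differentiating gives
$$\frac{\partial\ell}{\partial\phi_{ij}}(\theta)=\nu\big(L_i(x_ix_j)+L_j(x_ix_j)\big)=\nu\big(L(x_ix_j)\big).\tag{1}$$
Node-by-node regression needs each of the two terms to be small. We will need only their sum, which is a time derivative.

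**Lemma 1.** *Let $0<\eta\le1$. Under any random schedule, if $n\ge C\eta^{-4}\log(p/\eta)$ for a large absolute constant $C$, then with probability at least $1-\frac1{2p}$,*
$$\|\nabla\ell(\theta)\|_\infty\le\eta.\tag{2}$$

*Proof.* Let $\chi=x_ix_j$ and $k=\lceil36/\eta^2\rceil$. For $m>k$, condition on everything up to time $t_{m-k}$. The elapsed time $t_m-t_{m-k}$ is a shifted and scaled Gamma variable. Its density $\rho$ is unimodal and at most $k^{-1/2}$. The conditional mean of $L\chi(x^m)$ is
$$\int\rho(u)\frac{d}{du}e^{uL}\chi(x^{m-k})\,du=-\int\rho'(u)\,e^{uL}\chi(x^{m-k})\,du,$$
which is at most $2k^{-1/2}\le\eta/3$ in absolute value.

Since $|L\chi|\le4$, the first $k$ snapshots contribute at most $4k/n\le\eta/3$ to (1). Within each residue class modulo $k$, the remaining terms minus their conditional means are bounded martingale differences. By Azuma's inequality their average exceeds $\eta/3$ in absolute value with probability at most $2e^{-cn\eta^2/k}$. Take a union bound over classes and pairs. ∎

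The rest of this section is deterministic and uses nothing about the data except (2).

**Lemma 2.** *If (2) holds, then for all $v\in\mathbb R^p$ and all $s\ge\eta/2$,*
$$\nu\big((v\cdot x)^2\big)\ge2qs\|v\|_2^2-2s^2\|v\|_1^2 .$$

*Proof.* Let $f=v\cdot x$. A flip of spin $i$ changes $f$ by $\pm2v_i$, so $L(f^2)-2fLf\ge4q\|v\|_2^2$. Also $|Lf|\le2\|v\|_1$. Expanding $f^2$ and using (1) and (2) gives $|\nu(L(f^2))|\le\eta\|v\|_1^2$. Hence
$$4q\|v\|_2^2\le\eta\|v\|_1^2+4\|v\|_1\,\nu(|f|)\le4s\|v\|_1^2+\tfrac2s\,\nu(f^2).\qquad∎$$

Let $\mathcal W$ be the set of parameter matrices of width at most $2\lambda$. Put $\kappa=\operatorname{sech}^2(2\lambda)$ and $\mu=\kappa q^2/(4d)$, and assume $\eta\le q/(2d)$. For $\phi,\phi'\in\mathcal W$, write $\delta=\phi-\phi'$ and $A_i=\tanh(\phi_i\cdot x)-\tanh(\phi'_i\cdot x)$. For every parameter matrix $\psi$,
$$\langle\nabla\ell(\phi)-\nabla\ell(\phi'),\psi\rangle=\sum_i\nu(A_i\,\psi_i\cdot x),\qquad|A_i|\le\|\delta_i\|_1.\tag{3}$$
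In particular $\|\nabla\ell(\phi)-\nabla\ell(\phi')\|_\infty\le2\max_i\|\delta_i\|_1$. If $\delta_i$ has at most $2d$ nonzero entries, then Lemma 2 with $s=q/(4d)$ gives
$$\nu(A_i\,\delta_i\cdot x)\ge\mu\|\delta_i\|_2^2.\tag{4}$$

### B. Estimating edges

These inequalities control the error summed over the whole graph, whereas exact recovery requires control of every entry. We therefore use a step whose total error is proportional to the number of mistakes still present.

Given a center $\psi$, a set $F$ of unpenalized pairs and $\gamma>0$, consider the convex program
$$\min_{\phi\in\mathcal W}\ \ell(\phi)+\gamma\sum_{e\notin F}|\phi_e-\psi_e|.\tag{5}$$
Let $\hat\phi\in\mathcal W$ attain the minimum to within $\gamma^2$. Put $D=\lceil4\lambda/\alpha\rceil$ and $C_0=128\lambda/(\kappa q)^2$. We call $\gamma$ *admissible* if $s=\sqrt{\gamma/(32\lambda)}$ lies in $[\eta/2,\,q/(4D)]$.

**Lemma 3.** *Assume (2), let $\gamma$ be admissible, and let $F$ have maximum degree at most $D$. Let $\phi^\circ\in\mathcal W$ satisfy $\|\nabla\ell(\phi^\circ)\|_\infty\le\gamma/2$. Let $B$ be a set of pairs such that each $e\notin B$ satisfies one of the following:*

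- *$e\notin F$ and $\phi^\circ_e=\psi_e$;*
- *$e\in F$ and $\nabla_e\ell(\phi^\circ)=0$.*

*Then $\|\hat\phi-\phi^\circ\|_2^2\le C_0\gamma(|B|+1)$.*

*Proof.* Let $\delta=\hat\phi-\phi^\circ$ and $\Delta=\ell(\hat\phi)-\ell(\phi^\circ)-\langle\nabla\ell(\phi^\circ),\delta\rangle$. Compare the objective values at $\hat\phi$ and $\phi^\circ$. In the resulting upper bound on $\Delta$, a pair in $B$ contributes at most $\frac32\gamma|\delta_e|$, a pair in $F\setminus B$ contributes zero, and any other pair contributes at most $-\frac12\gamma|\delta_e|$. Thus
$$\Delta\le2\gamma\|\delta_B\|_1-\tfrac\gamma2\|\delta_{F^c}\|_1+\gamma^2 .$$

On the other hand $\Delta\ge\frac\kappa2\sum_i\nu((\delta_i\cdot x)^2)$. Splitting row $i$ along $F$ and using $\|\delta_i\|_1\le4\lambda$ gives
$$\|\delta_i\|_1^2\le2D\|\delta_i\|_2^2+8\lambda\|(\delta_{F^c})_i\|_1 .$$
Apply Lemma 2 and sum over the rows, in which each pair is counted twice. This yields
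$$\Delta\ge\kappa qs\|\delta\|_2^2-\tfrac\gamma2\|\delta_{F^c}\|_1 .$$
So $\kappa qs\|\delta\|_2^2\le2\gamma\sqrt{|B|}\,\|\delta\|_2+\gamma^2$. Since $\kappa qs\le1$, it follows that $\|\delta\|_2^2\le4\gamma^2(|B|+1)/(\kappa qs)^2$, which is the claim. ∎

### C. Structure learning algorithm

The algorithm repeats (5), using one of two update rules. Rule (a) takes a finite alphabet $\mathcal A\subset[-\beta,\beta]$ containing $0$.

> **Algorithm** SnapshotLearn
>
> 1. Let $\psi=0$ and $F=\varnothing$.
> 2. Repeat $\lceil2\log_2p\rceil$ times: compute $\hat\phi$ from (5), and then
>    - (a) let $\psi$ be $\hat\phi$ rounded entrywise to $\mathcal A$; or
>    - (b) let $F=\{e:|\hat\phi_e|\ge\alpha/2\}$.
> 3. Output $\psi$ under rule (a), and $F$ under rule (b).

**Theorem 1.** *Let $\theta$ be sparse with parameters $d,\alpha,\beta$, and suppose that one of the following holds.*

*(a) The nonzero couplings take at most $K$ distinct values, which need not be known.*

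*(b) Every ball of radius $r$ in the graph has at most $V(r)$ nodes, for a fixed function $V$ with $\log V(r)=o(r)$.*

*There is a constant $C$, depending only on $d,\alpha,\beta$ and on $K$ or $V$, with the following property. For every initial configuration and every random schedule, the edge set can be recovered with probability at least $1-1/p$ from the unordered collection of $n\ge C\log p$ snapshots. The running time is $C(np)^{O(1)}$, with an absolute exponent.*

Case (a) includes uniform ferromagnets, antiferromagnets and $\pm J$ spin glasses on arbitrary bounded-degree graphs. Case (b) includes lattices of any dimension, and the algorithm is not told the geometry.

Each case needs one more lemma. The first certifies a candidate solution, which allows us to guess the alphabet.

**Lemma 4.** *Assume (2) and case (a), and let $\eta'\ge\eta$. Suppose that $\phi$ has maximum degree at most $d$, entries in $[-\beta,\beta]$, at most $K$ nonzero values, and $\|\nabla\ell(\phi)\|_\infty\le\eta'$. Then $\|\phi-\theta\|_\infty\le(3d/\mu)^{(K+1)^2}\eta'$.*

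*Proof.* Let $r_1<\dots<r_m$ be the nonzero values of $|\phi_e-\theta_e|$, and put $r_0=0$. We have $m\le(K+1)^2$. Fix $j\ge1$. Let $\phi'$ agree with $\phi$ where $|\phi_e-\theta_e|\ge r_j$, and with $\theta$ elsewhere. Then $\phi'\in\mathcal W$, and (3) gives $\|\nabla\ell(\phi')\|_\infty\le\eta'+4dr_{j-1}$. For $\delta=\phi'-\theta$, (3) and (4) give
$$2\mu\|\delta\|_2^2\le(2\eta'+4dr_{j-1})\|\delta\|_1\le(2\eta'+4dr_{j-1})\|\delta\|_2^2/r_j .$$
Hence $r_j\le(\eta'+2dr_{j-1})/\mu$, and the claim follows by induction. ∎

The second concerns the estimator one would use if the graph were known.

**Lemma 5.** *Assume (2) and case (b). Let $\phi^\circ$ minimize $\ell$ among matrices supported on $E$ with $\|\phi-\theta\|_\infty\le\alpha/4$. Then $\|\phi^\circ-\theta\|_\infty\le\eta\sqrt{dS}/\mu$, where $S=\sum_{r\ge0}V(r)e^{-\mu r/(2d)}<\infty$.*

*Proof.* Let $\delta=\phi^\circ-\theta$. The constraint set is a box, so $\delta_e\nabla_e\ell(\phi^\circ)\le0$ for each $e$ separately.

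Fix a node $o$. Put $\rho_i=e^{-\mu\operatorname{dist}(i,o)/(2d)}$ and $\psi_{ij}=\frac12(\rho_i+\rho_j)\delta_{ij}$. Then
$$\langle\nabla\ell(\phi^\circ)-\nabla\ell(\theta),\psi\rangle\le\eta\|\psi\|_1=\frac\eta2\sum_i\rho_i\|\delta_i\|_1 .$$
The weights vary slowly along edges, so $\|\psi_i-\rho_i\delta_i\|_1\le\frac\mu{2d}\rho_i\|\delta_i\|_1$. By (3) and (4), the left side is therefore at least
$$\sum_i\rho_i\Big(\mu\|\delta_i\|_2^2-\frac\mu{2d}\|\delta_i\|_1^2\Big)\ge\frac\mu2\sum_i\rho_i\|\delta_i\|_2^2 .$$
Since $\sum_i\rho_i\le S$, Cauchy–Schwarz gives $\|\delta_o\|_2^2\le\sum_i\rho_i\|\delta_i\|_2^2\le\eta^2dS/\mu^2$. ∎

We now prove Theorem 1.

*Proof.* In each case $\eta$ is chosen last, as a sufficiently small constant, and Lemma 1 supplies (2).

*Case (b).* Take an admissible constant $\gamma\le\alpha^2/(64C_0)$, and let $\phi^\circ$ be as in Lemma 5. For small $\eta$ it lies in the interior of its box, so its gradient vanishes on $E$. By (3), it also satisfies $\|\nabla\ell(\phi^\circ)\|_\infty\le\gamma/2$.

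Every set $F$ produced by rule (b) has degree at most $D$, because $\hat\phi\in\mathcal W$. So Lemma 3 applies with $B=F\triangle E$. A pair that is misclassified after the update has $|\hat\phi_e-\phi^\circ_e|\ge\alpha/4$. The new set $B'$ of mistakes therefore satisfies
$$|B'|\le(|B|+1)/4.\tag{6}$$
After $\lceil2\log_2p\rceil$ rounds no mistakes remain.

*Case (a).* Let $\eta'=\frac\alpha4(\mu/3d)^{(K+1)^2}$. Define scales by
$$\gamma_j=w_j^2/(16C_0),\qquad w_{j+1}=\min\{w_j,\ \gamma_j/(16d)\},\qquad0\le j\le K.$$
Choose $w_0$, and then $\eta$, so small that $\gamma_0\le\eta'$, every $\gamma_j$ is admissible, and $\eta\le\gamma_K/4$.

Run rule (a) with each $\gamma_j$ and each alphabet $\mathcal A\subset w_{K+1}\mathbb Z\cap[-\beta,\beta]$ that contains $0$ and has at most $K+1$ elements. This is a constant number of runs. Accept any output $\psi$ with maximum degree at most $d$ and $\|\nabla\ell(\psi)\|_\infty\le\eta'$, and return $\{e:|\psi_e|\ge\alpha/2\}$. By Lemma 4, an accepted output gives $E$. It remains to show that some run is accepted.

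Round the entries of $\theta$ toward zero onto $w_{K+1}\mathbb Z$. Among the resulting values, choose nested sets $0\in\mathcal A_0\subseteq\dots\subseteq\mathcal A_{K+1}$, where $\mathcal A_j$ is a maximal $w_j$-separated subset. Each has at most $K+1$ elements, so $\mathcal A_j=\mathcal A_{j+1}$ for some $j\le K$. Move each rounded entry to the nearest point of this $\mathcal A_j$, and call the result $\phi^\circ$. It is supported on $E$, and $\|\phi^\circ-\theta\|_\infty\le2w_{j+1}$. Hence
$$\|\nabla\ell(\phi^\circ)\|_\infty\le\eta+4dw_{j+1}\le\gamma_j/2\le\eta'.$$

In the run with $\gamma_j$ and $\mathcal A_j$, apply Lemma 3 with $B=\{e:\psi_e\ne\phi^\circ_e\}$. A wrongly rounded entry has error at least $w_j/2$, so (6) holds again. This run outputs $\phi^\circ$, which is accepted.

In both cases we solve $O(\log p)$ convex programs in $\binom p2$ variables to constant accuracy, which gives the stated running time. ∎

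## IV. A lower bound for periodic observation

We now turn to models of bounded width, where the task is to find the strong couplings among many weak ones.

Our two models share a large subsystem that behaves like a clock, in that some of its magnetizations oscillate with period $h$ for a polynomially long time. The clock acts on three further spins, which form a path in one model and a triangle in the other. The weak couplings between the clock and these spins are tuned so that, over one full period, the two triples have the same transition matrix.

**Theorem 2 (Sample complexity lower bound).** *For every $h>0$ there are constants $\lambda,\alpha,c>0$ such that the following holds for all large $p$. There are two models $\theta,\theta'$ on $p$ nodes, of width at most $\lambda$, with*
$$\theta_{13}=0,\qquad\theta'_{13}=\alpha,$$
*and a common initial configuration, for which the two laws of $(\sigma^{mh})_{0\le m\le p^c}$ are within total variation distance $p^{-c}$.*

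The proof occupies the next three subsections.

### A. Hiding an edge with periodic fields

Consider three spins with $\theta_{12}=1$, $\theta_{23}=2$ and a variable coupling $\theta_{13}$. Add a time-dependent external field $f_i(t)$ to $\theta_i\cdot x$ in the update rule. Let $\Phi(\theta_{13},f)$ be the transition operator from time $0$ to time $h$.

**Lemma 6.** *There are finitely many functions $u_1,\dots,u_r$, each of the form $1$, $\cos(2\pi kt/h)$ or $\sin(2\pi kt/h)$, and constants $\alpha,\varepsilon_0,C>0$ with the following property. If $\tilde u_1,\dots,\tilde u_r$ are continuous and $\|\tilde u_l-u_l\|_\infty\le\varepsilon_0$, then there are $3\times r$ matrices $z,z'$ with entries bounded by $C$ such that*
$$\Phi(0,z\tilde u)=\Phi(\alpha,z'\tilde u).$$

*Proof.* Use the basis $\chi_S=\prod_{i\in S}x_i$, and let $e_{S,T}$ be the matrix unit taking $\chi_T$ to $\chi_S$. Every generator $\sum_i(\tanh(\cdot)-x_i)\partial_i$ annihilates $\chi_\varnothing$, multiplies the coefficient of $\chi_{123}$ by $-3$, and has trace $-12$. Thus $\Phi$ always lies in the manifold $\mathcal M$ of matrices that fix $\chi_\varnothing$, multiply the coefficient of $\chi_{123}$ by $e^{-3h}$, and have determinant $e^{-12h}$. The tangent space of $\mathcal M$ at $\Phi$ is $\mathfrak g\Phi$, where $\mathfrak g$ is the Lie algebra of traceless matrices whose column $\varnothing$ and row $123$ vanish.

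*The fields generate $\mathfrak g$.* Set $\theta_{13}=0$, and let $L(f)$ be the generator for constant $f\in\mathbb R^3$. Let $\mathfrak b$ be the span of the operators
$$X_i(f)=\partial L(f)/\partial f_i=\operatorname{sech}^2(\theta_i\cdot x+f_i)\,\partial_i .$$
Distinct translates of $\operatorname{sech}^2$ are linearly independent, and the four numbers $\pm1\pm2$ are distinct. So $\mathfrak b$ contains $g(x_2)\partial_1$, $g(x_2)\partial_3$ and $g(x_1,x_3)\partial_2$ for all functions $g$.

On one spin, the operators $1$, $x$, $[\partial,x]$ and $[\partial,[\partial,x]]$ span all $2\times2$ matrices. Taking brackets with $\partial_1,\partial_2,\partial_3$, we find that the Lie algebra generated by $\mathfrak b$ contains every $e_{S,T}$ with $2\in T\setminus S$. It also contains
$$Y=e_{2,1}+e_{23,13},\qquad Y'=e_{2,3}+e_{12,13}.$$
Hence it contains
$$[e_{3,2},Y]=e_{3,1},\qquad[e_{1,2},Y']=e_{1,3},\qquad[Y,e_{1,3}]=e_{2,3},$$
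$$Y'-e_{2,3}=e_{12,13},\qquad[Y,e_{13,12}]=e_{23,12}.$$
We now have the units along the cycle $3\to2\to13\to12\to23\to1\to3$, and these generate $\mathfrak{sl}_6$. Together with $e_{1,123}$ and $e_{\varnothing,2}$ they generate $\mathfrak g$.

*Some field is a regular point.* Let $\dot U=UL(f(t))$ with $U(0)=I$, so that $\Phi=U(h)$. A variation $\delta f$ gives
$$(\delta\Phi)\Phi^{-1}=\sum_i\int_0^h\delta f_i(t)\,U(t)X_i(f(t))U(t)^{-1}\,dt .$$
Among piecewise constant fields on intervals $[0,t_0]$ with $t_0<h$, choose one for which the span $\mathcal V$ of the matrices $U(t)X_i(f(t))U(t)^{-1}$ has maximal dimension.

Appending short pieces $f^1,\dots,f^{k+1}$ cannot enlarge $\mathcal V$. So $U(t_0)^{-1}\mathcal VU(t_0)$ contains the conjugate of $X_i(f^{k+1})$ by $e^{s_1L(f^1)}\cdots e^{s_kL(f^k)}$, for all small $s_j\ge0$. Differentiating in each $s_j$ shows that it contains $[L(f^1),[\dots,[L(f^k),X_i(f^{k+1})]]]$. Since $\mathfrak b$ lies in the span of the $L(f)$, it contains all of $\mathfrak g$.

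Extend the chosen field to $[0,h]$. The derivative of $f\mapsto\Phi(0,f)\in\mathcal M$ is then onto. By dominated convergence it remains onto when the field, and finitely many variations that witness this, are replaced by Fejér means of high order. We obtain $u$ and $z$ such that $z'\mapsto\Phi(0,z'u)$ is a submersion at $z'=z$.

The map $(\theta_{13},\tilde u,z')\mapsto\Phi(\theta_{13},z'\tilde u)$ is continuously differentiable. By the implicit function theorem, $\Phi(\alpha,z'\tilde u)=\Phi(0,z\tilde u)$ has a solution $z'$ near $z$ whenever $\alpha$ and $\|\tilde u-u\|_\infty$ are small. ∎

### B. Building a clock

A reversible chain cannot oscillate forever, but it can do so accurately for a long time. By a *block* we mean a set of spins, and its *magnetization* is their average.

**Lemma 7.** *For each $\omega>0$ there are $c,C>0$ such that the following holds for all large $T$. There is a $2$-Lipschitz function $X:\mathbb R\to[-1,1]$ of period $2\pi/\omega$ whose first Fourier coefficient has modulus at least $c$.*

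*Moreover, for each $\tau\in[0,2\pi/\omega]$ there are an Ising model of width at most $C$ on at most $T^C$ spins, an initial configuration, and two blocks of at least $T^2$ spins each. With probability at least $1-T^{-2}$, throughout $[0,T]$, the magnetizations of these blocks stay within $CT^{-2}$ of $X(t-\tau)$ and of an absolute constant $m_*>0$, respectively.*

*Proof.* A slow ramp will trigger a row of switches at regular intervals. Their alternating sum is a faint periodic signal, which is then amplified. We describe the deterministic system first.

*Step 1: chains.* Let $a=320(1+\omega)$. Let $b>0$ be a small constant, fixed in Step 3, with $ab\le1/8$ and $a/b$ an integer. A *chain* of depth $D$ with continuous input $y_0$ is the system
$$\dot y_k=-y_k+\tanh H_k,\qquad H_k=ay_{k-1}+by_{k+1},\qquad1\le k\le D,\tag{7}$$
where $y_{D+1}=0$. Its bounded solutions on $\mathbb R$ are the fixed points of
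$$y_k(t)=\int_0^\infty e^{-u}\tanh H_k(t-u)\,du.$$
This map contracts by the factor $\frac12+2ab\le\frac34$ in the norm $\max_k(2a)^{-k}\|y_k\|_\infty$. So there is a unique bounded solution. It is nondecreasing, or antiperiodic, whenever the input is.

The same norm gives stability on $[0,T]$. Suppose the input, the initial values and the integral equations are each perturbed by at most $\xi$. The maximal errors $E_k$ then obey $E_k\le aE_{k-1}+bE_{k+1}+O(\xi)$, so
$$E_k=O\big((2a)^k\xi\big).\tag{8}$$

*Step 2: a switch.* Let $\varepsilon=T^{-2}$. Take the input $y_0(t)=\varepsilon t$ and a depth $D_1=O(\log T)$ with $D_1\ge1+\log_2(1/\varepsilon)$. Write $s=y_{D_1}$, a nondecreasing function. We claim that
$$s(\infty)-s(2/\varepsilon)\le2^{2-D_1},\qquad s(-2/\varepsilon)-s(-\infty)\le2^{2-D_1},\tag{9}$$
and that
$$\Big|\int e^{-i\omega t}\,ds(t)\Big|\ge\frac1{|1+i\omega|}.\tag{10}$$

For (9), note that once $y_{k-1}\ge\frac12$, we have $y_k\ge\frac12$ two time units later. So all $y_k\ge\frac12$ after time $t_1=1/\varepsilon+2D_1$. From then on $\tanh$ has slope at most $1/(8a)$ at its arguments. For $k\ge2$, the differences $z_k=y_k(\infty)-y_k$ therefore satisfy
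$$\dot z_k\le-z_k+\tfrac18(z_{k-1}+z_{k+1}).$$
Comparison with the supersolution $2^{1-k}+e^{-(t-t_1)/2}$ proves the first bound. For $t\le-1/\varepsilon$ all $y_k\le-\frac12$, and the same comparison, started in the remote past, proves the second.

For (10), let $v_k$ be the least value of $\dot y_k$ while $|y_k|\le\frac14$, so that $v_0=\varepsilon$. Suppose $|y_k(t)|\le\frac14$ and $\dot y_k(t)\le\frac14$. Then $|H_k(t)|\le1$. Whenever $|H_k|\le2$ we have $|y_{k-1}|\le\frac14$, and hence $\dot H_k\ge av_{k-1}$. It follows that $H_k(t)-H_k(t-1)\ge\min\{av_{k-1},1\}$. Since $e^{-1}\operatorname{sech}^2(2)>\frac1{40}$,
$$\dot y_k(t)=\int_0^\infty e^{-u}\big(\tanh H_k(t)-\tanh H_k(t-u)\big)\,du\ge\tfrac1{40}\min\{av_{k-1},1\}.$$
Thus $v_k\ge\min\{2v_{k-1},\frac1{40}\}$, and $v_{D_1-1}\ge\frac1{40}$.

So $y_{D_1-1}$ crosses $[-4/a,4/a]$ in time at most $320/a\le1/\omega$. During this crossing the nondecreasing function $F=\tanh H_{D_1}$ rises by at least $2\tanh3>1.99$, out of a total rise of at most $2$. Hence $|\int e^{-i\omega t}dF|\ge1$. Since $\dot s+s=F$, this proves (10).

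*Step 3: amplification.* Let $P=\pi/\omega$ and
$$w(t)=\sum_{j\in\mathbb Z}\big[s(t-2jP)-s(t-(2j+1)P)\big]-\tfrac12\big(s(\infty)-s(-\infty)\big).\tag{11}$$
Then $|w|\le1$ and $w(t+P)=-w(t)$. The first Fourier coefficient of $w$ is $\frac1{i\pi}\int e^{-i\omega t}ds$. By (10), its modulus is at least $1/M$, where $M=\pi|1+i\omega|$.

Put $J=\lceil2/(\varepsilon P)\rceil$. Consider a new chain, of depth $D_2$, with input $y_0=w/(4J+2)$. All its coordinates contain only odd harmonics. Let $\|\cdot\|$ be the normalized $L^2$ norm over a period, and let $\Pi$ project onto the frequencies $\pm\omega$.

Backward induction on $k$ gives $\|y_k\|\le2a\|y_{k-1}\|$, and the same inequality in the supremum norm. Consequently, if $\|y_{k-1}\|_\infty\le\rho$, then
$$\|\tanh H_k-ay_{k-1}\|\le\zeta a\|y_{k-1}\|,\qquad\zeta=4ab+3a^2\rho^2 .$$
Suppose also that $y_{k-1}$ lies in the cone $\|(I-\Pi)y\|\le M\|\Pi y\|$, as $y_0$ does. Then
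$$\|\Pi y_k\|\ge\frac{a(1-\zeta(1+M))}{|1+i\omega|}\|\Pi y_{k-1}\|,\qquad\|(I-\Pi)y_k\|\le\frac{a(M+\zeta(1+M))}{|1+3i\omega|}\|\Pi y_{k-1}\|.$$
Fix $b$ and $\rho$, depending only on $\omega$, so small that these bounds keep $y_k$ in the cone and give $\|\Pi y_k\|\ge2\|\Pi y_{k-1}\|$.

Take $D_2=O(\log T)$ with $2^{D_2}>M(4J+2)$. Then there is a first index $k$ with $\|y_k\|_\infty>\rho$, and $k\ge1$ for large $T$. Let $X=y_k$. This function is $2$-Lipschitz and exceeds $\rho$ somewhere, so $\|X\|$ is at least a positive constant. It lies in the cone, so the same is true of $\|\Pi X\|$.

Now fix $D_1=O(\log T)$ large enough that also $2^{-D_1}(2a)^{D_2}\le T^{-2}$. Set $\xi=T^{-2}(2a)^{-D_1-D_2}$, and choose a constant integer $R$ with $T^{1-R}\le\xi$.

*Step 4: the ramp.* There are finitely many $c_l>0$ and $f_l\in\mathbb R$ such that
$$\sum_lc_l\tanh(y+f_l)=y+O(|y|^R)\quad\text{as }y\to0.\tag{12}$$
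To see this, let $G(f)$ list the derivatives of $\operatorname{sech}^2$ at $f$ of orders $0,\dots,R$. Then $\frac12\int G=(1,0,\dots,0)$. In finite dimensions an integral lies in the convex cone spanned by the values of the integrand. So this vector is a finite positive combination $\sum_lc_lG(f_l)$. Splitting each weight equally between $f_l$ and $-f_l$ removes the constant term and gives (12).

*Step 5: realization by spins.* Put the coupling $c/|\mathcal B|$ between every spin of a block $\mathcal B$ and every spin of a block $\mathcal B'$. Then $\mathcal B'$ feels a field equal to $c$ times the magnetization of $\mathcal B$. In return, $\mathcal B$ feels $c|\mathcal B'|/|\mathcal B|$ times the magnetization of $\mathcal B'$. Thus (7) is the drift of a sequence of blocks whose sizes decrease by the factor $a/b$. The model has four tiers.

1. A reference block of $N_0$ spins with pairwise couplings $2/N_0$. It starts at the positive, stable solution of $m_*=\tanh2m_*$. Every constant field needed below is supplied by a coupling to this block.
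2. A ramp with pairwise couplings $1/N_1$, in which $\lfloor c_lN_1\rfloor$ spins receive the field $f_l+\varepsilon$. Let $y$ be the sum of its spins divided by $N_1$, started at $0$. By (12), its drift is $\varepsilon+O(|y+\varepsilon|^R)$.
3. For each $-2J\le j\le2J+1$, a chain of depth $D_1$ with input $y-\varepsilon(\tau+jP)$.
4. A chain of depth $D_2$. Its input is the expression (11), truncated to $|j|\le J$, formed from the outputs of tier 3, and divided by $4J+2$.

Start each chain at the time-zero value of its deterministic solution from Step 2 or 3, with the appropriate time shift.

Choose the block sizes from tier 4 upward, each tier larger than everything below it by a large fixed power of $T$. The total size is $T^{O(1)}$, because the chains have depth $O(\log T)$ and constant size ratio. The couplings of any spin to lower tiers then sum to $O(\xi/T)$ in absolute value, so the width is $O(1)$. Rounding errors and the missing self-couplings are also $O(\xi/T)$.

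Each magnetization equals its initial value, plus the integral of its drift, plus a martingale. For a block of $N$ spins this martingale has variance $O(T/N)$ at time $T$. There are $O(T^2\log T)$ blocks. By Doob's inequality, with probability at least $1-T^{-2}$, all the martingales are $O(\xi/T)$ throughout $[0,T]$.

On this event the reference block stays within $O(\xi/T)$ of $m_*$, by stability. As long as $|y|\le2/T$, the ramp satisfies
$$y(t)=\varepsilon t+O(\xi+T^{1-R})=\varepsilon t+O(\xi),$$
so this holds on all of $[0,T]$. By (8), the outputs of tier 3 have error $O((2a)^{D_1}\xi)$.

The terms dropped from (11) are increments of $s$ over disjoint intervals outside $[-2/\varepsilon,2/\varepsilon]$. By (9) they sum to $O(2^{-D_1})$. Applying (8) once more, tier 4 has error
$$O\big((2a)^{D_2}((2a)^{D_1}\xi+2^{-D_1})\big)=O(T^{-2}).\qquad∎$$

### C. Bound on the KL divergence

We now prove Theorem 2.

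*Proof.* Take $u_1,\dots,u_r$ and $\alpha$ from Lemma 6. For each nonzero frequency $\omega$ among the $u_l$, take $m$ disjoint clocks from Lemma 7, with offsets $\tau_j=2\pi j/(m\omega)$. If $\hat X$ is the first Fourier coefficient of $X$, then
$$\frac1m\sum_{j=0}^{m-1}e^{i\omega\tau_j}X(t-\tau_j)=\hat Xe^{i\omega t}+O(1/m).$$
Divide by $\hat X$ and take real and imaginary parts. A reference block supplies the constant function. For a large constant $m$, we obtain $h$-periodic functions $\tilde u_l$ within $\varepsilon_0$ of $u_l$. Each is a linear combination, with bounded coefficients, of the ideal magnetizations of boundedly many blocks.

Let $z,z'$ be given by Lemma 6. The model $\theta$ consists of the clocks and the three spins, with $\theta_{13}=0$. The three spins are coupled to the blocks so that they receive the field $z\tilde u$, with actual magnetizations in place of ideal ones. The model $\theta'$ is defined in the same way, with $\theta'_{13}=\alpha$ and $z'$. Both have bounded width.

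For each model define an *ideal* process. In it the clocks evolve without feeling the three spins. The three spins evolve independently of the clocks, in the deterministic field $z\tilde u$ or $z'\tilde u$. By Lemma 6 and periodicity, the two ideal processes have exactly the same law at the times $0,h,2h,\dots$

An update with field $H$ and an update with field $H'$ are at KL divergence at most $\frac12(H-H')^2$. By the chain rule, the laws of the full trajectories on $[0,T]$ satisfy
$$D(\text{ideal}\,\|\,\text{actual})\le\frac12\,\mathbb E_{\text{ideal}}\int_0^T\sum_i(H_i-H_i')^2\,dt .$$
In a block of $N\ge T^2$ spins attached to the triple, each field differs by $O(1/N)$. Such a block contributes $O(T/N)$. On the triple itself the fields differ by $O(T^{-2})$, except on an event of probability $O(T^{-2})$, where they differ by $O(1)$. The divergence is therefore $O(1/T)$.

By Pinsker's inequality and the triangle inequality, the two laws of the snapshots up to time $T$ are within total variation distance $O(T^{-1/2})$. The construction uses $T^{O(1)}$ spins. Take $T$ to be a small power of $p$, and add isolated spins. ∎

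### D. Complementary upper bounds

The next result shows that the polynomial cost in Theorem 2 is the worst possible, and that it is caused by periodicity.

**Proposition 1.** *Fix $\lambda,\varepsilon>0$ and $h\ge1$. For every model of width at most $\lambda$ and every initial configuration, one can find $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\varepsilon$, in polynomial time and with probability at least $1-1/p$, from either of the following:*

*(i) $O(\log p)$ snapshots at known Poisson times with mean gap $h$;*

*(ii) $O(p)$ snapshots of the periodic schedule with gap $h$.*

*Proof.* Suppose that (2) holds, and that we have responses $Y_i^m$ with
$$\Big|\frac1n\sum_m\big(\tanh(\theta_i\cdot x^m)-Y_i^m\big)x_j^m\Big|\le\frac\eta2\quad\text{for all }j\ne i.\tag{13}$$
Let $v$ minimize $\frac1n\sum_m(\log\cosh(v\cdot x^m)-Y_i^m\,v\cdot x^m)$ to within $\eta$, subject to $\|v\|_1\le\lambda$ and $v_i=0$. Comparing with $\theta_i$ gives $\nu(((v-\theta_i)\cdot x)^2)=O(\eta)$. Lemma 2 with $s=\sqrt\eta$ then gives $\|v-\theta_i\|_2^2=O(\sqrt\eta)$. So it suffices to establish (2) and (13) for a small constant $\eta$.

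(i) Lemma 1 gives (2). With $\tau=t_{m+1}-t_m$, put
$$Y_i^m=x_i^m+\frac{(x_i^{m+1}-x_i^m)\mathbf 1\{\tau\le r\}}{\mathbb E[\tau\mathbf 1\{\tau\le r\}]} .$$
Since $|L^2x_i|\le2+2\lambda$, its conditional mean given the past is $\tanh(\theta_i\cdot x^m)+O(r)$. For a small constant $r$, Azuma's inequality gives (13).

(ii) Put $Y_i^m=x_i^m$, so that (13) implies (2) by (1). We use the spectral approach to Chernoff bounds [22]. Let $W=zL_i(x_ix_j)$ with $|z|\le1$. On $L^2(\pi)$ we have $e^{hL}\preceq(I-hL)^{-1}\preceq(I-hL_i)^{-1}$, and $-L_i$ is an orthogonal projection. Hence
$$\langle g,e^{hL}g\rangle\le\|g\|^2-\tfrac12\|L_ig\|^2 .$$
The function $W$ has conditional mean zero given the spins other than $i$. Therefore
$$\pi(Wg^2)\le2\|W\|_\infty\|g\|\,\|L_ig\|\le\tfrac12\|L_ig\|^2+8z^2\|g\|^2 .$$
Together with $e^{-W}\ge1-W$, these inequalities give $\langle g,e^{hL}g\rangle\le(1+O(z^2))\,\pi(e^{-W}g^2)$. Equivalently, $\|e^{W/2}e^{hL}e^{W/2}\|\le1+O(z^2)$.

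For the stationary chain it follows that $\mathbb E\exp\sum_mW(x^m)=O(e^{O(nz^2)})$. So each inequality in (13) fails with probability $O(e^{-cn\eta^2})$. Starting from a fixed configuration multiplies this probability by at most $1/\min_x\pi(x)\le q^{-p}$. Thus $n=O(p)$ suffices. ∎

## V. Discussion

For the models of Theorem 1, learning requires neither independent samples nor a view of individual updates. It is enough that the pair correlations are not drifting on average, and a little randomness in the observation times guarantees this. Theorem 2 shows that without such randomness, even a reversible system of bounded width can stay in step with its observer and conceal an edge for a polynomially long time.

Two questions remain open. Theorem 1 does not cover arbitrary real couplings on graphs of exponential growth, and its constant grows very quickly with $K$. We do not know whether exact recovery from $O(\log p)$ snapshots is possible there uniformly in the gaps. Theorem 2 uses many weak couplings, so it makes no claim about bounded degree, and its exponent is small. The true exponent lies between that constant and one.

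## References

[1] G. Bresler, D. Gamarnik and D. Shah, "Learning graphical models from the Glauber dynamics," arXiv:1410.7659, 2014.

[2] G. Bresler, "Efficiently learning Ising models on arbitrary graphs," STOC, 2015.

[3] A. Klivans and R. Meka, "Learning graphical models using multiplicative weights," FOCS, 2017.

[4] J. Gaitonde and E. Mossel, "A unified approach to learning Ising models: beyond independence and bounded width," STOC, 2024.

[5] J. Gaitonde, A. Moitra and E. Mossel, "Better models and algorithms for learning Ising models from dynamics," arXiv:2507.15173, 2025.

[6] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Comm. Math. Phys.*, 1971.

[7] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, "Locally stationary distributions: a framework for analyzing slow-mixing Markov chains," FOCS, 2024.

[8] P. Lammers and F. Toninelli, "Non-reversible stationary states for majority voter and Ising dynamics on trees," *Electron. J. Probab.*, 2024.

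[9] A. Jayakumar, A. Lokhov, S. Misra and M. Vuffray, "Discrete distributions are learnable from metastable samples," preprint, 2024.

[10] N. Santhanam and M. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Trans. Inform. Theory*, 2012.

[11] A. Dutt, A. Lokhov, M. Vuffray and S. Misra, "Exponential reduction in sample complexity with learning of Ising model dynamics," ICML, 2021.

[12] J. Gaitonde, A. Moitra and E. Mossel, "Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics," STOC, 2025.

[13] E. Shen, T. Wu, M. Majid and A. Moitra, "Learning Gaussian graphical models from a Glauber trajectory without mixing," arXiv:2606.31230, 2026.

[14] V. Tirukkonda and G. Dasarathy, "Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics," arXiv:2607.18559, 2026.

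[15] J. Besag, "Statistical analysis of non-lattice data," *The Statistician*, 1975.

[16] A. Baddeley, "Time-invariance estimating equations," *Bernoulli*, 2000.

[17] T. Zhang, "Multi-stage convex relaxation for feature selection," *Bernoulli*, 2013.

[18] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, 1973.

[19] H. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *J. Differential Equations*, 1972.

[20] T. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, 1970.

[21] H. Shapiro and R. Silverman, "Alias-free sampling of random noise," *J. SIAM*, 1960.

[22] P. Lezaud, "Chernoff-type bound for finite Markov chains," *Ann. Appl. Probab.*, 1998.
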